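# Phase selection in the long time simulation of mean-field Langevin equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary law of the Leimkuhler–Matthews scheme for a mean-field particle system, as the number $N$ of particles tends to infinity at a fixed small stepsize $h$. The potentials are smooth functions on a torus of any dimension. We assume only that the stationary states of the limit equation are non-degenerate, so metastability and phase coexistence are allowed.

We prove that the empirical measure concentrates within $O(h^2)$ of the global minimisers of the free energy, and that the exponential weight of every local minimiser is correct up to $O(h^2)$ per particle. For two phases with a common lowest saddle we compute the coefficient of $h^2$. It is an explicit integral along the orbits that descend from the saddle, and it gives the displacement of the first-order phase transition. In a one-dimensional example, the Gibbs measure gives two phases equal weight for every $N$, while for every small $h$ the scheme keeps only one of them as $N\to\infty$. Weak convergence uniformly in $N$ is therefore false in general.

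## 1 Introduction

We consider the mean-field Langevin equation on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$,
$$
dX_t=-\nabla V_{\mu_t}(X_t)\,dt+\sqrt2\,dB_t,\qquad V_\mu=U+\int W(\cdot,y)\,\mu(dy),\tag{1.1}
$$
where $\mu_t$ is the law of $X_t$. Its stationary states are the critical points of the free energy
$$
F=E+\mathrm{Ent},\qquad E(\mu)=\int U\,d\mu+\tfrac12\iint W\,d\mu\,d\mu,\qquad \mathrm{Ent}(\mu)=\int\mu\log\mu .
$$
The associated $N$-particle system has the Gibbs measure $\pi_N\propto e^{-NE(\mu^N)}$, where $\mu^N$ is the empirical measure. Under $\pi_N$, the probability that $\mu^N$ is near $\mu$ behaves like $e^{-N(F(\mu)-\min F)}$. If $F$ has several local minimisers, called phases, the Gibbs measure selects the lowest. A first-order transition occurs when two phases exchange this role.

A simulation replaces the particle system by a discrete-time chain, usually with a stepsize that does not decrease with $N$. We ask which phase this chain selects.

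**Motivation and the non-Markovian Euler scheme.** The Leimkuhler–Matthews scheme averages two consecutive noise increments in Euler's method. For a fixed gradient system, this raises the order of the stationary error from one to two [2, 3, 4]. Chen, dos Reis, Stockinger and Wilde [1] proved a stationary weak error $O(h^{3/2})$ with a constant independent of $N$. They work on the real line, with strongly convex confinement and a weak convex interaction.

Other bounds that are uniform in $N$ rest on contraction or on log-Sobolev inequalities [5, 6, 7]. Recent sharp dimension estimates for Langevin schemes concern strongly convex potentials [8, 9]. These hypotheses exclude competing phases, where the log-Sobolev constant degenerates with $N$ [10]. Durmus and Eberle [7, Example 17] remark that the bias should be expected to deteriorate in this regime.

With several phases the mixing time is exponential in $N$, and the chain is not reversible, so its stationary law has no usable formula. The weights of the phases are set by rare transitions, about which the accuracy of typical trajectories says nothing.

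**The scheme's convergence results.** We assume that $U,W$ are smooth and that all stationary states are non-degenerate. We let $N\to\infty$ at fixed small $h$.

- The scheme selects global minimisers of $F$ and samples them with error $O(h^2)$. It gives every phase the correct exponential weight up to $O(h^2)$ (Theorem 3.1). No convexity, weak interaction or uniqueness is required.
- If two phases $\mu_a,\mu_b$ have the same lowest saddle, their probabilities satisfy
$$
\frac1N\log\frac{P_N(a)}{P_N(b)}=F(\mu_b)-F(\mu_a)+\frac{h^2}{24}(w_b-w_a)+o(h^2).
$$
Here $w_a$ is an explicit integral along an orbit from the saddle to $\mu_a$ (Theorem 3.2). This locates the displaced transition (Corollary 3.3).
- The coefficient can be non-zero. At coexistence, the weak error then need not tend to zero uniformly in $N$ (Theorem 3.4).

To our knowledge these are the first results on the phase selected by a time discretisation of (1.1).

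**Methodology, contributions and existing literature.** Large deviations for the continuous-time particle system are due to Dawson and Gärtner [11, 12]; see [13] for barriers on the torus. We pass from transition costs to stationary weights by a flux balance, following Freidlin and Wentzell [14]. Related versions appear in [15, 16].

The main new step is Proposition 4.4. It shows that the scheme satisfies detailed balance at the large deviation scale, up to a relative error of order $h^2$ that we identify. It applies to all steps of finite cost, however rough. Its starting point is an entropy identity for the chain with a frozen field, in the spirit of Hatano and Sasa [17]. We evaluate that identity by viewing the scheme as a reflection about a conditional mean given by Tweedie's formula [18]. That a small irreversible perturbation changes a quasi-potential by an integral along relaxation orbits is known from the perturbation theory of diffusions; see [19], which treats a mean-field example.

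**Gaps and directions for further study.** We work on the torus and take $N\to\infty$ before $h\to0$. The results concern the stationary law, not the time needed to reach it. Non-degeneracy excludes critical points of continuous transitions, and continuous families of stationary states. We do not treat Euler's method or kinetic schemes.

**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 analyses one step of the scheme, and Section 5 the cost of transitions. Section 6 proves Theorems 3.1 and 3.2. Section 7 contains the example.

## 2 Framework and numerical scheme

### 2.1 Notation and spaces

Let $\mathcal P$ be the compact set of probability measures on $\mathbb T$. We identify measures with their densities and write $\rho(f)=\int f\,d\rho$. The dual norms of $C^1(\mathbb T)$ and $C^3(\mathbb T)$ are $\|\cdot\|$ and $|\cdot|_*$. On $\mathcal P$, the norm $\|\cdot\|$ is equivalent to the Wasserstein distance $W_1$, and $W_2^2\lesssim\|\cdot\|\lesssim W_2$.

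Relative entropy is $\mathrm{KL}$, and $p_t$ is the centred Gaussian with covariance $tI$. The linear derivative of a functional $G$ of a measure is $\delta G$. A colon denotes full contraction of tensors. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $h$ or $N$, and $h$ is always small enough.

### 2.2 Theoretical framework and preliminary results

Set
$$
\Gamma(\mu)=\frac{e^{-V_\mu}}{\int e^{-V_\mu}},\quad L_\mu=\Delta-\nabla V_\mu\cdot\nabla,\quad q_\rho=\frac{\rho}{\Gamma(\rho)},\quad \mathcal D(\rho)=\rho(|\nabla\log q_\rho|^2).
$$
A stationary state is a solution of $\mu=\Gamma(\mu)$. The *flow* is the equation $\partial_t\rho=L_\rho^\dagger\rho$ for the law in (1.1). Along it, $dF/dt=-\mathcal D$.

**Assumption H.1.** $U$ and $W$ are smooth and $W$ is symmetric. At each stationary state $\mu$, the equation $\eta=D\Gamma(\mu)\eta$ has no non-zero solution.

Since $D\Gamma$ is a compact operator, the stationary states are isolated, and hence finite in number. We denote them by $\mu_a$, $a\in\mathcal S$, and put $F_a=F(\mu_a)$.

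A *connection* is a non-constant orbit of the flow defined for all $t\in\mathbb R$. For a local minimiser $\mu_a$, let $\mathcal B_a$ be its basin of attraction. A stationary state $\mu_c$ is the *gate* of $\mu_a$ if it is the unique minimiser of $F$ on $\partial\mathcal B_a$.

**Proposition 2.1.** *Let H.1 hold.*

1. *Every orbit converges to a stationary state. A connection $\gamma$ leads from some $\mu_a$ to some $\mu_b$ with $F_a>F_b$. It is smooth and positive, and converges exponentially fast at both ends in every $C^k$. Along it, $\min_e\|\gamma-\mu_e\|^2\lesssim\mathcal D(\gamma)$.*
2. *A local minimiser is asymptotically stable, and its basin is open.*
3. *If $F\le\ell$ on a continuous curve from $\mu_a$ to $\mu_b$, then these states are joined by a chain of connections, traversed in either direction, on which $F\le\ell$. If $\mu_c$ is the gate of $\mu_a$, there is a connection from $\mu_c$ to $\mu_a$.*

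*Proof.* See Appendix A. ∎

### 2.3 The non-Markovian Euler scheme

To locate the transition we allow a small external field. Fix a smooth $u$, possibly zero, and put $V^h_\mu=V_\mu+h^2u$ and $s=h/2$. With independent standard Gaussians $\xi^i_n$, the scheme is
$$
X^i_{n+1}=X^i_n-h\nabla V^h_{\mu^N_n}(X^i_n)+\sqrt s\,(\xi^i_n+\xi^i_{n+1}),\qquad \mu^N_n=\frac1N\sum_j\delta_{X^j_n}.
$$
As in [3, 4], the variables $Y^i_n=X^i_n-\sqrt s\,\xi^i_n$ form a Markov chain:
$$
X^i_n=Y^i_n+\sqrt s\,\xi^i_n,\qquad Y^i_{n+1}=Y^i_n+2\sqrt s\,\xi^i_n-2s\nabla V^h_{\mu^N_n}(X^i_n).\tag{2.1}
$$
For $h$ below a threshold independent of $N$, the increment is a diffeomorphic image of the noise. So the chain has a positive continuous transition density on $\mathbb T^N$ and a unique invariant law. From now on it is stationary, and $\mu^N=\mu^N_0$.

## 3 The expansion of the phase weights

Fix $\varepsilon>0$ so small that, for each local minimiser $\mu_a$, the closed ball of radius $2\varepsilon$ about $\mu_a$ lies in $\mathcal B_a$. Put
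$$
P_N(a)=\mathbb P(\|\mu^N-\mu_a\|<\varepsilon).
$$

**Theorem 3.1.** *Let H.1 hold, and let $\mathcal M$ be the set of global minimisers of $F$. There are $C,h_0>0$ such that, for $h\le h_0$:*

1. $\displaystyle\limsup_{N\to\infty}\frac1N\log\mathbb P\Big(\min_{\mu\in\mathcal M}\|\mu^N-\mu\|>Ch^2\Big)<0$.
2. *For every local minimiser $\mu_a$,*
$$
\limsup_{N\to\infty}\Big|\frac1N\log P_N(a)+F_a-\min F\Big|\le Ch^2 .
$$

If $\mathcal M=\{\mu^*\}$, exchangeability gives a limiting error $O(h^2)$ for Lipschitz functions of any fixed number of particles. This holds however many metastable phases there are.

For a smooth positive density $\rho$, define
$$
\begin{aligned}
\omega(\rho)={}&\int\nabla^3V_\rho:\nabla^3q_\rho\;d\Gamma(\rho)\\
&+3\iint\nabla_x^2\nabla_yW(x,y):\big(\nabla^2q_\rho(x)\otimes\nabla q_\rho(y)\big)\,\Gamma(\rho)(dx)\,\Gamma(\rho)(dy).
\end{aligned}
$$
If $\mu_a$ has the gate $\mu_c$, put
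$$
w_a=\sup_\gamma\int_{\mathbb R}\omega(\gamma(t))\,dt,
$$
where $\gamma$ ranges over the connections from $\mu_c$ to $\mu_a$. This number is finite by Propositions 2.1 and 4.4.

**Theorem 3.2.** *Let H.1 hold, and let $\mu_a,\mu_b$ be local minimisers with the same gate. Then, as $h\to0$,*
$$
\limsup_{N\to\infty}\left|\frac1N\log\frac{P_N(a)}{P_N(b)}-(F_b-F_a)-h^2\Big(\mu_b(u)-\mu_a(u)+\frac{w_b-w_a}{24}\Big)\right|=o(h^2).
$$

The two theorems give the following at once.

**Corollary 3.3.** *In Theorem 3.2, suppose that $\mathcal M=\{\mu_a,\mu_b\}$ and $u=\lambda v$, where $\mu_b(v)>\mu_a(v)$. Put*
$$
\lambda_*=\frac{w_a-w_b}{24\,(\mu_b(v)-\mu_a(v))}.
$$
*For fixed $\lambda>\lambda_*$ and all small $h$, we have $P_N(a)\to1$. For fixed $\lambda<\lambda_*$ and all small $h$, we have $P_N(b)\to1$.*

The Gibbs measure changes phase at zero field. The scheme does so at the field $\lambda_*h^2v$, to leading order.

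**Theorem 3.4.** *There are potentials on the circle satisfying the hypotheses of Theorem 3.2, with $F_a=F_b$ and $w_a\ne w_b$. For these potentials and $u=0$, there are a smooth $\psi$ and $m_*>0$ such that*
$$
\int\psi(x^1)\,d\pi_N=0\quad\text{for all }N,\qquad \limsup_{N\to\infty}\big|\mathbb E\psi(X^1_0)+m_*\big|\le Ch^2\quad\text{for all small }h.
$$

## 4 Analysis of one step

Assumption H.1 is in force from now on. Large exponents such as $40$, $50$ and $60$ are chosen only to make remainders negligible.

### 4.1 The chain with a frozen field

A family of functions on $\mathbb T$, depending on $h$ and on some measures, is *regular* if, in every $C^k$, it is bounded and Lipschitz in the measures for $\|\cdot\|$, uniformly in $h$. The measures may range over a bounded subset of $(C^1)^*$. We write $\mathrm{Reg}(h^j)$ for $h^j$ times a regular family.

Fix $\mu$, let $V=V^h_\mu$, and consider a single particle:
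$$
X=Y+\sqrt s\,\xi,\qquad D=2\sqrt s\,\xi-2s\nabla V(X),\qquad Y'=Y+D.
$$
Then $X=x_\mu(Y+D/2)$, where $x_\mu$ is the inverse of $\mathrm{id}-s\nabla V$. Let $k_\mu(y,\cdot)$ be the law of $D\in\mathbb R^d$ given $Y=y$, and let $K_\mu$ be the transition kernel from $Y$ to $Y'$. The variable $z=D/(2\sqrt s)$ has density
$$
(2\pi)^{-d/2}\,\frac{\exp\big(-\frac12|z+\sqrt s\,\nabla V(x)|^2\big)}{\det(I-s\nabla^2V(x))},\qquad x=x_\mu(y+\sqrt s\,z).\tag{4.1}
$$
This is the standard Gaussian density times $e^{\sqrt s\,\beta}$, where $\beta$, its derivatives in $(y,z)$ and its Lipschitz constant in $\mu$ are $O(1+|z|)$. We call such kernels *nearly Gaussian*.

The extra factor is a smooth function of $(y,\sqrt s\,z,s)$. Taylor's formula and the symmetry of the Gaussian therefore give expansions in integer powers of $h$, with regular coefficients and regular remainders. This applies to the expansions below, so it suffices to identify their coefficients.

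Define the smooth function $g_\mu$ by the Poisson equation
$$
\Gamma(\mu)(fL_\mu g_\mu)=\tfrac1{24}\Gamma(\mu)(\nabla^3V_\mu:\nabla^3f)\quad\text{for all smooth }f,\qquad\Gamma(\mu)(g_\mu)=0.\tag{4.2}
$$

**Lemma 4.1.** *There is a probability density $\nu_\mu$ with regular logarithm such that:*

1. *$\nu_\mu K_\mu=\nu_\mu+O(h^{60})$ in every $C^k$.*
2. *The density $\Gamma_h(\mu):=\nu_\mu*p_s$ satisfies*
$$-\log\Gamma_h(\mu)=V_\mu+h^2(u+g_\mu)+\mathrm{const}+\mathrm{Reg}(h^3).$$
3. *Let $Y\sim\nu_\mu$. For smooth $f$, put*
$$
R_\mu f(X)=\mathbb E[f(Y)\mid X],\qquad B_\mu f(Y')=\mathbb E\big[R_\mu f(X)-\tfrac12f(Y)-\tfrac12f(Y')\mid Y'\big].
$$
*Then $B_\mu f=h^2B^0_\mu f+\mathrm{Reg}(h^3)$, where $\Gamma(\mu)(qB^0_\mu f)=-\frac18\Gamma(\mu)(\nabla^2q:\nabla^2f)$ for all smooth $q$.*

*Proof.* (1) On densities, $K_\mu$ has the expansion $1+hL_\mu^\dagger+h^2A_2+\cdots$, where the $A_j$ are differential operators whose images have zero mass. Insert $\nu_\mu=\Gamma(\mu)+\sum_{j=1}^{60}h^j\phi_j$. Each order is a Poisson equation for $L_\mu^\dagger$ with data of zero mass, and determines a regular $\phi_j$ of zero mass.

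(2) Write $\Gamma_h(\mu)=e^{-\tilde V}$, so that $\nabla(\tilde V-V)=O(h)$. Completing the square gives
$$
\mathbb E\big[e^{\vartheta\cdot(Y-X)}\mid X=x\big]=\exp\big(s|\vartheta|^2/2+\tilde V(x)-\tilde V(x+s\vartheta)\big).
$$
Given $X$, the variable $Y-X$ thus has mean $-s\nabla\tilde V$, covariance $sI+O(s^2)$, third cumulant $-s^3\nabla^3\tilde V$, and higher cumulants $O(s^4)$.

Since $Y'=2(X-s\nabla V(X))-Y$, the point $Y'$ is the reflection of $Y$ about its conditional mean, shifted by $h\nabla(\tilde V-V)$. Hence
$$
\mathbb E[f(Y')-f(Y)\mid X]=h\nabla(\tilde V-V)\cdot(\nabla f+O(h))+\frac{h^3}{24}\nabla^3\tilde V:\nabla^3f+O(h^4).\tag{4.3}
$$
The left side has expectation $O(h^{60})$. At order $h^2$, this shows that the first coefficient of $\tilde V-V$ is constant. At order $h^3$, it gives (4.2) for the second coefficient.

(3) Put $\bar f=\frac12f(Y)+\frac12f(Y')$. By (2) and (4.3), $R_\mu f(X)=\mathbb E[\bar f\mid X]+O(h^3)$. Therefore
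$$
\mathbb E[q(Y')B_\mu f(Y')]=-\mathbb E\,\mathrm{Cov}(q(Y'),\bar f\mid X)+O(h^3).
$$
Now $Y$ and $Y'$ equal $X-s\nabla V(X)\mp\sqrt s\,z$. Given $X$, the variable $z$ has odd moments $O(s^{3/2})$, and its even moments are those of a standard Gaussian up to $O(s)$. As $\bar f$ is even in $z$, the covariance is $\frac{s^2}2\nabla^2q:\nabla^2f+O(s^3)$. ∎

By (2), $\Gamma_h=\Gamma+\mathrm{Reg}(h^2)$. The inverse function theorem for Lipschitz perturbations gives a unique fixed point $m_a$ of $\Gamma_h$ near each $\mu_a$. Together with compactness away from these points, it gives
$$
\min_a\|\mu-m_a\|\lesssim\|\mu-\Gamma_h(\mu)\|,\qquad\mu\in\mathcal P.\tag{4.4}
$$
Put $\nu_a=\nu_{m_a}$. In every $C^k$,
$$
m_a=\mu_a+O(h^2),\qquad \nu_a=\mu_a-\tfrac s2\Delta\mu_a+O(h^2).\tag{4.5}
$$

Let $k^*_\mu(y',\cdot)$ be the law of $D$ given $Y'=y'$ when $Y\sim\nu_\mu$, and let $K^*_\mu$ be the corresponding kernel from $Y'$ to $Y$. By Bayes' formula, $k_\mu^*$ is nearly Gaussian. Both $K_\mu f$ and $K^*_\mu f$ equal $f+hL_\mu f+\mathrm{Reg}(h^2)$.

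### 4.2 Steps and their costs

A *step* is a law $\Pi$ of a pair $(Y,D)\in\mathbb T\times\mathbb R^d$. It leads from $\rho=\mathrm{Law}(Y)$ to $\rho'=\mathrm{Law}(Y+D)$. Its *field* $\mu$ is the unique solution of
$$
\mu=\mathrm{Law}\big(x_\mu(Y+D/2)\big),
$$
whose right side is a contraction in $\mu$. Set $\eta=\rho'-\rho$ and $\bar\rho=(\rho+\rho')/2$. Define the forward and backward costs, and the distance to equilibrium, by
$$
I=\mathrm{KL}(\Pi\,|\,\rho\otimes k_\mu),\qquad I^*=\mathrm{KL}(\Pi\,|\,\rho'\otimes k^*_\mu),
$$
$$
r=\min_a\big(\|\rho-\nu_a\|+\|\rho'-\nu_a\|+\|\mu-m_a\|\big).
$$

There is a unique step from $\rho$ with $I=0$. It has field $\rho*p_s$, and we denote its end by $\Phi(\rho)$. There is also a unique step into $\rho'$ with $I^*=0$, because the law of $x_\mu(Y+D/2)$ under $\rho'\otimes k^*_\mu$ is $O(h)$-Lipschitz in $\mu$. We denote its start by $\Phi^*(\rho')$. We call these steps *forward free* and *backward free*.

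The weighted Pinsker inequality [20] gives
$$
|(\Pi-\rho'\otimes k^*_\mu)(G)|\lesssim
\begin{cases}\sqrt{I^*}&\text{if }|G|\le1+|z|,\\ \sqrt{I^*}+I^*&\text{if }|G|\le1+|z|^2,\end{cases}\tag{4.6}
$$
and the same for $\rho\otimes k_\mu$ and $I$. In particular, for $f$ bounded in $C^1$,
$$
\eta(f)=\rho(K_\mu f-f)+O(\sqrt{hI}),\qquad \eta(f)=\rho'(f-K^*_\mu f)+O(\sqrt{hI^*}).\tag{4.7}
$$
Likewise $\|\mu-\rho*p_s\|\lesssim\sqrt{hI}$ and $\|\mu-\rho'\|\lesssim\sqrt h(1+\sqrt{I^*})$.

**Lemma 4.2.** *Every step satisfies*
$$
hr^2\lesssim I+I^*+h^{50},\qquad |\eta|_*\lesssim hr+\sqrt{h\min(I,I^*)}+h^{50}.
$$

*Proof.* For the first bound we may assume that $\kappa^2=(I+I^*)/h$ is finite. Put $f_0=\sqrt{\rho/\nu_\mu}$ and $f_1=\sqrt{\rho'/\nu_\mu K_\mu}$. Relative entropy dominates the squared Hellinger distance, so
$$
\iint(f_0(y)-f_1(y+D))^2\,\nu_\mu(dy)\,k_\mu(y,dD)\le2(I+I^*).
$$
By (4.1), the measure here is bounded below by a constant times $dy\,p_{2s}(dD)$. Parseval's identity then bounds the left side below by a constant times
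$$
(1-e^{-s})\sum_{n\ne0}\big(|\hat f_0(n)|^2+|\hat f_1(n)|^2\big).
$$
Thus $f_0$ and $f_1$ are within $O(\kappa)$ of constants in $L^2$, and by normalisation within $O(\kappa)$ of $1$. So $\rho$ and $\rho'$ are within $O(\kappa+h^{60})$ of $\nu_\mu$ in total variation. It follows that $\|\mu-\Gamma_h(\mu)\|\lesssim\kappa+h^{60}$, and (4.4) gives the first bound.

For $f$ bounded in $C^3$, the quantity $\rho'(f-K^*_\mu f)$ is $O(h)$-Lipschitz in $(\rho',\mu)$ and is $O(h^{60})$ at $(\nu_a,m_a)$. Hence
$$
|\rho'(f-K^*_\mu f)|\lesssim(hr+h^{60})\|f\|_{C^3}.\tag{4.8}
$$
The same holds for $\rho(K_\mu f-f)$. Now use (4.7). ∎

### 4.3 Approximate detailed balance

Let $\mathcal E_t=E+tE_1+t^2E_2$ be the polynomial functional of $\rho$ that satisfies
$$
\partial_t\mathcal E_t(\rho)=\tfrac12\rho\big(|\nabla\delta\mathcal E_t|^2-\Delta\delta\mathcal E_t\big)+O(t^2).\tag{4.9}
$$
In particular, $E_1(\rho)=\frac12\rho(|\nabla V_\rho|^2-\Delta V_\rho)$.

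**Lemma 4.3.** *We have*
$$
-\log\nu_\mu=\delta\mathcal E_s(\mu R_\mu)+h^2(u+g_\mu)+\mathrm{const}+\mathrm{Reg}(h^3),
$$
$$
\mathrm{Ent}(\nu_a)+\mathcal E_s(\nu_a)=F_a+O(h^3).
$$

*Proof.* For $0\le t\le s$ put $H_t=-\log(\nu_\mu*p_{s-t})$, so that $\partial_tH_t=\frac12(|\nabla H_t|^2-\Delta H_t)$. Let $\sigma_t$ be the law of the diffusion with generator $\frac12\Delta-\nabla H_t\cdot\nabla$ started from $\mu$. This generator is that of the time reversal of Brownian motion started from $\nu_\mu$. Hence $\sigma_s=\mu R_\mu$.

Put $e_t=H_t-\delta\mathcal E_t(\sigma_t)$. Differentiating (4.9) in $\rho$ gives
$$
\partial_te_t=\tfrac12(|\nabla H_t|^2-\Delta H_t)-\tfrac12(|\nabla\delta\mathcal E_t|^2-\Delta\delta\mathcal E_t)+\sigma_t(\nabla e_t\cdot\nabla\delta^2\mathcal E_t)+O(h^2).
$$
Thus $\|\partial_te_t\|_{C^k}\lesssim\|\nabla e_t\|_{C^{k+1}}+h^2$ for all $k$. By Lemma 4.1, $e_0=h^2(u+g_\mu)+\mathrm{const}+O(h^3)$. Starting from $\nabla e_t=O(1)$, two iterations give $\nabla e_t=O(h^2)$. A third gives $e_s-e_0=O(h^3)$, which is the first claim.

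For $\mu=m_a$ we have $\sigma_t=e^{-H_t}$. Since $\sigma_t(|\nabla H_t|^2-\Delta H_t)=0$ and $\nabla e_t=O(h^2)$, the derivative of $\mathrm{Ent}(\sigma_t)+\mathcal E_t(\sigma_t)$ is $O(h^2)$. Its initial value is $F(m_a)=F_a+O(h^4)$. ∎

**Proposition 4.4.** *There is a functional $F_h$ with the following properties. The difference $F_h-\mathrm{Ent}$ is smooth, and its first three derivatives have kernels bounded in every $C^k$. For each step with $\mathrm{Ent}(\rho)+I<\infty$,*
$$
I-I^*=F_h(\rho')-F_h(\rho)+h^3\varpi+e,\tag{4.10}
$$
$$
|\varpi|\lesssim r^2+h^{50},\qquad |e|\lesssim h^{1/2}I^*+h^{7/2}r^2+h^{50}.
$$
*Moreover:*

1. *If $h\to0$ and $\rho,\rho',\mu\to\rho^0$, then $\varpi\to\varpi_0(\rho^0)$. Here $\varpi_0$ is continuous, $|\varpi_0(\rho)|\lesssim\min_a\|\rho-\mu_a\|^2$, and along every connection*
$$\int\varpi_0(\gamma)\,dt=-\frac1{24}\int\omega(\gamma)\,dt.$$
2. *Let $T_h\rho=(\mathrm{id}+\frac s2\nabla V_\rho)_\#\rho$. There is a continuous $\Lambda$ on $\mathcal P$, with $\Lambda(\mu_a)=\mu_a(u)$, such that*
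$$
F_h=F\circ T_h+h^2\Lambda+O(h^3),\qquad F_h(\nu_a)=F_a+h^2\mu_a(u)+O(h^3).
$$

*Proof.* **Part 1: An exact identity.** Disintegrating $\mathrm{KL}(\Pi\,|\,\nu_\mu\otimes k_\mu)$ with respect to $Y$, and then with respect to $Y'$, gives
$$
I+\mathrm{KL}(\rho\,|\,\nu_\mu)=I^*+\mathrm{KL}(\rho'\,|\,\nu_\mu K_\mu).
$$
All terms are finite, and therefore
$$
I-I^*=\mathrm{Ent}(\rho')-\mathrm{Ent}(\rho)-\eta(\log\nu_\mu)+O(h^{60}).\tag{4.11}
$$

**Part 2: The defect.** Let $\Theta=-\log\nu_\mu-\delta\mathcal E_s(\bar\rho)-h^2u$, modulo constants, and let $\zeta=\mu R_\mu-\bar\rho$. By Lemma 4.3,
$$
\Theta(x)=\zeta(\mathcal W(\cdot,x))+h^2g_\mu(x)+\mathrm{Reg}(h^3),
$$
where $\mathcal W=W+\mathrm{Reg}(h)$ is the average of $\delta^2\mathcal E_s$ on the segment from $\bar\rho$ to $\mu R_\mu$.

For smooth $f$,
$$
\zeta(f)=\Pi\big(R_\mu f(X)-\tfrac12f(Y)-\tfrac12f(Y')\big),
$$
and the integrand is $O(h(1+|z|^2))$. By (4.6),
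$$
\zeta(f)=\rho'(B_\mu f)+O\big(h(\sqrt{I^*}+I^*)\big).
$$
Lemma 4.1(3) now gives, in every $C^k$,
$$
\Theta=h^2\theta^h+O\big(h(\sqrt{I^*}+I^*)\big),
$$
$$
\theta^h(x)=g_\mu(x)+\rho'(B^0_\mu W(\cdot,x))+\mathrm{Reg}(h).
$$
The function $\theta^h$ is regular in $(\rho,\rho',\mu)$.

**Part 3: Removing the linear term.** Let $\theta^h_a$ be the value of $\theta^h$ at $(\nu_a,\nu_a,m_a)$. Choose smooth functions $\chi_a$ of finitely many Fourier coefficients, equal to $1$ near $\mu_a$ and to $0$ near the other stationary states. Define
$$
G_h(\rho)=\sum_a\chi_a(\rho)\,(\rho-\nu_a)(\theta^h_a),\qquad F_h(\rho)=\mathrm{Ent}(\rho)+\mathcal E_s(\rho)+h^2\rho(u)+h^2G_h(\rho).
$$
The function $\Xi=\theta^h-\delta G_h(\bar\rho)$ is regular and vanishes at each $(\nu_a,\nu_a,m_a)$. Hence $\|\Xi\|_{C^3}\lesssim r$.

Since $E$ is quadratic, the midpoint rule for $F_h-\mathrm{Ent}$ has error $O(h|\eta|_*^3)$. So (4.11) becomes
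$$
I-I^*-F_h(\rho')+F_h(\rho)=h^2\eta(\Xi)+O\big(h|\eta|_*(\sqrt{I^*}+I^*)+h|\eta|_*^3+h^{60}\big).
$$
Set $\varpi=h^{-1}\rho'(\Xi-K^*_\mu\Xi)$. Its bound follows from (4.8), and (4.7) gives
$$
h^2\eta(\Xi)=h^3\varpi+O(h^{5/2}r\sqrt{I^*}).
$$
The bound on $e$ follows from Lemma 4.2, the bounds $r,|\eta|_*\lesssim1$, and the inequality $h^2r\sqrt{I^*}\le h^{1/2}I^*+h^{7/2}r^2$.

**Part 4: The limit.** As $h\to0$, $G_h=G+O(h)$, where $G(\mu_a)=0$ for all $a$. Therefore
$$
\varpi_0(\rho)=-\rho\big(L_\rho(\theta_\rho-\delta G(\rho))\big),
$$
where, for smooth positive $\rho$,
$$
\theta_\rho(y)=g_\rho(y)-\tfrac18\int\nabla^2_xW(x,y):\nabla^2q_\rho(x)\,\Gamma(\rho)(dx).
$$
Along a connection, the term containing $G$ is $dG/dt$, and it integrates to zero. Since $\rho(L_\rho f)=-\Gamma(\rho)(\nabla q_\rho\cdot\nabla f)$, equation (4.2) gives $\rho(L_\rho\theta_\rho)=\omega(\rho)/24$. This proves (1).

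The change of variables formula for entropy and a Taylor expansion of $E$ give $F\circ T_h=F+sE_1$, up to $h^2$ times a continuous functional and $O(h^3)$. This is the first formula in (2). The second is Lemma 4.3. Finally, (4.5) gives $T_h\nu_a=\mu_a+O(h^2)$ in every $C^k$. Hence $F(T_h\nu_a)=F_a+O(h^4)$, and $\Lambda(\mu_a)=\mu_a(u)$. ∎

Combining (4.10) with Lemma 4.2, we obtain
$$
|I-I^*-F_h(\rho')+F_h(\rho)|\lesssim h^{1/2}I^*+h^2I+h^{50}.\tag{4.12}
$$

## 5 Estimates for the transition costs

A *path* is a finite sequence of steps, each starting where the previous one ends. Its states are $\rho_0,\dots,\rho_n$, and its cost is $\sum_kI_k$. We use the following notation.

- $\mathcal I(\rho,\rho')$ is the infimum of $I$ over steps from $\rho$ to $\rho'$.
- $Q_{ab}$ is the infimum of the costs of paths from $\nu_a$ to $\nu_b$ with at most $n_h=\lceil h^{-40}\rceil$ steps.
- $\mathcal O_a$ is the open $W_2$-ball of radius $h^8$ about $\nu_a$, and $\mathcal O=\bigcup_a\mathcal O_a$.

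**Lemma 5.1.**

1. *For all $\rho,\tilde\rho,\rho'\in\mathcal P$,*
$$\mathcal I(\tilde\rho,\rho')\le\mathcal I(\rho,\rho')+Ch^{-1}W_2(\rho,\tilde\rho)\,(1+\mathcal I(\rho,\rho')).$$
2. *Let $\rho,\rho'$ range over densities bounded below and bounded in every $C^k$, and let $\beta\lesssim h$. If $\|\rho'-\Phi(\rho)\|_{C^2}\le\beta$, there is a step from $\rho$ to $\rho'$ with $I\lesssim\beta^2/h$. If $\|\rho-\Phi^*(\rho')\|_{C^2}\le\beta$, there is one with $I^*\lesssim\beta^2/h$.*

*Proof.* (1) Given a step $(Y,D)$, couple $\tilde Y=Y+A\sim\tilde\rho$ optimally to $Y$, with $A$ conditionally independent of $D$ given $Y$. Put $\tilde D=D-A$. This is a step from $\tilde\rho$ to $\rho'$, and its field differs from $\mu$ by $O(W_2(\rho,\tilde\rho))$.

The cost of a step is $-\mathbb E\log k_\mu(Y,D)$ minus the conditional differential entropy of $D$ given $Y$. The entropy of $\tilde D$ given $\tilde Y$ is at least that of $\tilde D$ given $(Y,A)$, which equals that of $D$ given $Y$. By (4.1), the derivatives of $\log k_\mu$ in $y$, $D$ and $\mu$ are $O((1+|D|)/h)$. Finally, $\mathbb E|D|^2\lesssim h(1+I)$ by (4.6).

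(2) Moser's construction [21] gives a diffeomorphism $\mathrm{id}+v$ that sends $\Phi(\rho)$ to $\rho'$, with $\|v\|_{C^1}\lesssim\beta$. In the forward free step, replace $D$ by $D+v(Y+D)$. Given $Y$, this replaces $z$ by $z+\tilde v(z)$, where $|\tilde v|\lesssim\beta/\sqrt h$ and $|\nabla\tilde v|\lesssim\beta$.

Let $k$ be the nearly Gaussian density of $z$. The function
$$
\tau\mapsto\mathrm{KL}\big((\mathrm{id}+\tau\tilde v)_\#k\,|\,k\big)=\mathbb E\big[\log k(z)-\log k(z+\tau\tilde v)-\log\det(I+\tau\nabla\tilde v)\big]
$$
is non-negative, vanishes at $0$, and has second derivative $O(\beta^2/h)$. Its value at $1$ is therefore $O(\beta^2/h)$.

The field changes by $O(\beta)$, which changes $\log k$ by $O(\sqrt h\,\beta(1+|z|))$. The two normalised kernels then have relative entropy $O(h\beta^2)$. By (4.6), the change of field adds $O(\beta^2)$ to the cost. The backward case is identical, with $k^*$ in place of $k$. ∎

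Both $\Phi(\nu_a)$ and $\Phi^*(\nu_a)$ equal $\nu_a+O(h^{50})$. Hence $\mathcal I(\nu_a,\nu_a)\lesssim h^{50}$, and
$$
\mathcal I(\rho,\nu_a)\lesssim h^{-1}\ \text{ for all }\rho,\qquad \mathcal I(\rho,\nu_a)\lesssim h^7\ \text{ for }\rho\in\overline{\mathcal O}_a.\tag{5.1}
$$

In limits as $h\to0$, we place $\rho_k$ at time $kh$, up to a shift.

**Lemma 5.2.**

1. *If $\rho_1,\dots,\rho_n\notin\mathcal O$, then $n\lesssim h^{-33}(\sum I_k+\log(1/h))$. Backward free steps started from a state of bounded entropy reach $\mathcal O$ in $O(h^{-33})$ steps.*
2. *If $\sum I_k\to0$, then on bounded time intervals a subsequence of the paths converges uniformly to an orbit of the flow. If $\sum I^*_k\to0$, the same holds after time reversal.*
3. *Let $\mu_a$ be a local minimiser and $\mathcal C\subset\mathcal B_a$ compact. For small $h$, the iterates of $\Phi$ or of $\Phi^*$ started in $\mathcal C$ never enter $\mathcal O_b$ with $b\ne a$.*
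4. *Consider paths of bounded cost, with at most $n_h$ steps and finite initial entropy, such that $\sum I_k^*\to0$. Suppose that their time reversals, extended by constants, converge locally uniformly to a connection $\gamma$ from $\mu_c$ to $\mu_a$. Then $\liminf\sum I_k\ge F_c-F_a$. If also $\limsup\sum I_k\le F_c-F_a$, then*
$$
h\sum_k\varpi_k\to-\frac1{24}\int\omega(\gamma)\,dt.
$$

*Proof.* (1) A step with an endpoint outside $\mathcal O$ has $r\gtrsim h^{16}$. By Lemma 4.2, it has $I+I^*\gtrsim h^{33}$. The density of $K_\mu$ is $O(h^{-d/2})$, so $\mathrm{Ent}(\rho_1)\le I_0+C\log(1/h)$. Sum (4.12) from $k=1$ and use that $F_h$ is bounded below. For backward free steps, sum (4.12) with $I^*_k=0$.

(2) By (4.7) and the bounds following it, for smooth $f$,
$$
\begin{aligned}
\eta_k(f)&=h\,\rho_k(L_{\rho_k}f)+O(h^{3/2}+\sqrt{hI_k}),\\
\eta_k(f)&=-h\,\rho_{k+1}(L_{\rho_{k+1}}f)+O(h^{3/2}+\sqrt{hI^*_k}).
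\end{aligned}\tag{5.2}
$$
By the Cauchy–Schwarz inequality, the relevant errors sum to $o(1)$ on bounded intervals. Apply the Arzelà–Ascoli theorem.

(3) Enlarge $\mathcal C$ so that it contains a ball about $\mu_a$. By asymptotic stability, the flow maps $\mathcal C$ into the ball of half that radius at some time $T$, and stays meanwhile in a compact subset of $\mathcal B_a$. Apply (2) on successive intervals of length $T$.

(4) Fix a bounded time interval. For step $k$ in it, let $\varphi=\log q_{\gamma}$, evaluated at the corresponding time. The variational formula for entropy gives
$$
I_k\ge\eta_k(\varphi)-\rho_k(\log K_\mu e^{\varphi}-\varphi)=\eta_k(\varphi)-h\rho_k(L_\mu\varphi+|\nabla\varphi|^2)+O(h^2).
$$
By the second line of (5.2), the sum of the right sides converges to the integral over the interval of
$$
-2\gamma(L_\gamma\varphi)-\gamma(|\nabla\varphi|^2)=\mathcal D(\gamma).
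$$
Since $\int_{\mathbb R}\mathcal D(\gamma)\,dt=F_c-F_a$, the first claim follows.

Under the further hypothesis, the steps outside a large interval carry an arbitrarily small part of $\sum(I_k+I^*_k)$. By Lemma 4.2, their contribution to $h\sum|\varpi_k|$ is arbitrarily small as well. Inside the interval, use Proposition 4.4(1). ∎

**Proposition 5.3.**

1. *If there is a connection from $\mu_a$ to $\mu_b$, then $Q_{ab}\lesssim h^2$ and $Q_{ba}\le F_a-F_b+Ch^2$.*
2. *If $\sup F\ge\ell$ on every continuous curve from $\mu_a$ to $\mu_b$, then $Q_{ab}\ge\ell-F_a-Ch^2$.*
3. *If $\mu_c$ is the gate of $\mu_a$, then $Q_{ca}=o(h^2)$. Moreover, both $Q_{ac}$ and $\min_{b\ne a}Q_{ab}$ equal*
$$
F_c-F_a+h^2\Big(\mu_c(u)-\mu_a(u)-\frac{w_a}{24}\Big)+o(h^2).
$$

*Proof.* **Part 1: Proof of (1).** Let $\gamma$ be the connection. Take a smooth $\chi$ equal to $1$ for $t\le0$ and to $0$ for $t\ge1$, and put
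$$
\gamma^h(t)=\gamma(t)+\chi(t)(\nu_a-\mu_a)+(1-\chi(t))(\nu_b-\mu_b).
$$
On smooth densities, $\Phi(\rho)$ and $\Phi^*(\rho)$ both equal $\rho+hL_\rho^\dagger\rho$ plus $h^2$ times a remainder that is Lipschitz from some $C^k$ to $C^2$. Both maps fix $\nu_a$ and $\nu_b$ up to $O(h^{50})$. Subtract these expansions at the two ends of $\gamma$, and use that $L_\rho^\dagger\rho$ is quadratic. By Proposition 2.1(1), for some $\kappa>0$,
$$
\|\gamma^h(t+h)-\Phi(\gamma^h(t))\|_{C^2}\lesssim h^2e^{-\kappa|t|}+h^{50},\tag{5.3}
$$
and the same holds for $\Phi^*$.

Sample $\gamma^h$ with spacing $h$ on $|t|\le C\log(1/h)$, with $C$ large, and add the end states $\nu_a,\nu_b$. Lemma 5.1(2) gives a path from $\nu_a$ to $\nu_b$ with $\sum I_k\lesssim h^2$. It also gives a path through the same states in reverse order with $\sum I_k^*\lesssim h^2$. By (4.12), the latter has cost at most $F_a-F_b+Ch^2$.

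**Part 2: Upper bounds in (3).** Let $\gamma$ be a connection from $\mu_c$ to $\mu_a$. Use the construction of Part 1 only for $t\le-t_0$, where $t_0$ is large and fixed. From $\gamma^h(-t_0)$, continue with free steps until $\mathcal O$ is reached. By Lemma 5.2(1) and (3), this happens in $\mathcal O_a$, after fewer than $n_h/2$ steps.

With forward steps, (5.3) and (5.1) give $Q_{ca}\lesssim h^2e^{-2\kappa t_0}+h^7$. As $t_0$ is arbitrary, $Q_{ca}=o(h^2)$.

With backward steps, we obtain a path from some $\rho_0\in\mathcal O_a$ to $\nu_c$ such that
$$\sum I_k^*\lesssim h^2e^{-2\kappa t_0}+h^7.$$
Convexity of entropy gives $F_h(\rho_0)\ge F_h(\nu_a)-Ch^8$. By (4.12), the cost is at most $F_c-F_a+O(h^2)$. The reversed paths converge to $\gamma$ by Lemma 5.2(2), so Lemma 5.2(4) applies. Summing (4.10) bounds the cost by
$$
F_h(\nu_c)-F_h(\nu_a)-\frac{h^2}{24}\int\omega(\gamma)\,dt+Ch^2e^{-2\kappa t_0}+o(h^2).
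$$
By Lemma 5.1(1), replacing $\rho_0$ with $\nu_a$ costs $O(h^7)$. Let $t_0\to\infty$ and optimise over $\gamma$.

**Part 3: Proof of (2).** Consider a path from $\nu_a$ to $\nu_b$ with at most $n_h$ steps. We may assume that its cost is bounded. For $0\le\tau\le1$, put $\rho_{k+\tau}=(1-\tau)\rho_k+\tau\rho_{k+1}$. Convexity of entropy gives
$$
F_h(\rho_{k+\tau})\le(1-\tau)F_h(\rho_k)+\tau F_h(\rho_{k+1})+C\tau(1-\tau)|\eta_k|_*^2 .
$$
By Lemma 4.2, the last term is at most $(1-\tau)I_k+C(h^2r_k^2+h^{50})$. Also,
$$|e_j|\le\tfrac12I^*_j+Ch^{5/2}I_j+Ch^{50}.$$
Sum (4.10) with weight $1$ for $j<k$ and weight $\tau$ for $j=k$. The unused part $(1-\tau)I_k$ of the cost absorbs the interpolation error, and we obtain
$$
\sum_jI_j\ge F_h(\rho_{k+\tau})-F_h(\nu_a)+\frac12\sum_{j<k}I_j^*+h^3\sum_{j<k}\varpi_j-Ch^2r_k^2-Ch^{5/2}.\tag{5.4}
$$
Since $h\sum_{j<k}|\varpi_j|\lesssim1+\sum_{j<k}I^*_j$, this implies
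$$
\sum_jI_j\ge F(T_h\rho_{k+\tau})-F_a+\frac14\sum_{j<k}I_j^*-Ch^2.\tag{5.5}
$$

Complete the curve $t\mapsto T_h\rho_t$ by segments to $\mu_a$ and $\mu_b$. These segments have length $O(h^2)$ in every $C^k$, and $F$ varies on them by $O(h^4)$. Hence $\sup_tF(T_h\rho_t)\ge\ell-O(h^4)$, and (5.5) proves (2).

**Part 4: The lower bound in (3).** Consider, along a sequence $h\to0$, paths from $\nu_a$ to $\nu_b$, $b\neq a$, with at most $n_h$ steps and cost at most $F_c-F_a+O(h^2)$. The completed curve of Part 3 meets $\partial\mathcal B_a$. So we can choose $k,\tau$ such that $T_h\rho_{k+\tau}$ is within $O(h^2)$ of $\partial\mathcal B_a$ and
$$
F(T_h\rho_{k+\tau})\ge F_c-O(h^4).
$$
By (5.5), $F(T_h\rho_{k+\tau})\le F_c+O(h^2)$ and $\sum_{j<k}I^*_j=O(h^2)$. Lower semicontinuity of $F$ and the definition of a gate force $\rho_{k+\tau}\to\mu_c$. Since $\|\eta_k\|\lesssim\sqrt h$, we also get $r_k\to0$. By Proposition 4.4(2),
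$$
F_h(\rho_{k+\tau})\ge F_c+h^2\mu_c(u)-o(h^2).\tag{5.6}
$$

Reverse the path $\rho_0,\dots,\rho_k$, and place time zero at the first exit of the original path from a small ball about $\mu_a$. The time from this exit to $k$ tends to infinity. Otherwise Lemma 5.2(2) would give a non-constant orbit started at $\mu_c$.

A subsequence therefore converges to a connection $\gamma$ from some $\mu_e$ to $\mu_a$. Here $\mu_e\in\partial\mathcal B_a$, while Lemma 5.2(4) gives $F_e\le F_c$. So $e=c$, and the same lemma gives
$$
h\sum_{j<k}\varpi_j\to-\frac1{24}\int\omega(\gamma)\,dt\ge-\frac{w_a}{24}.
$$
Insert this and (5.6) into (5.4). Since every sequence has such a subsequence, the lower bound follows. ∎

## 6 The stationary law and its analysis

Fix a small $h$, and let $Z_n$ be the empirical measure of the $Y_n^i$. We use three standard facts about large deviation principles (LDPs) at speed $N$, together with the contraction principle.

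- If the empirical measures of deterministic points $y_i$ converge to $\rho$, those of $(y_i,\xi_i)$ satisfy an LDP. The rate is $\mathrm{KL}(\cdot\,|\,\rho\otimes p_1)$ on laws with first marginal $\rho$, and is infinite elsewhere [11].
- Every sequence of laws on a compact metric space has a subsequence satisfying an LDP [22].
- On compact spaces, a marginal LDP and a conditional LDP that holds along every convergent sequence of conditions give a joint LDP. Its rate is the sum of the two rates [23].

The rule (2.1) defines a continuous bijection from laws of $(Y,\xi)$ to steps, and it sends the rate in the first fact to $I$. Consequently every subsequence in $N$ has a further subsequence along which $Z_0$ has a rate function $S$, and $(Z_0,\dots,Z_n)$ has the rate
$$
S(\rho_0)+\sum_{k<n}\mathcal I(\rho_k,\rho_{k+1}).
$$
It suffices to prove the theorems along such subsequences, with constants independent of $S$. Stationarity gives
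$$
S(\rho')=\min_\rho\big(S(\rho)+\mathcal I(\rho,\rho')\big).\tag{6.1}
$$
Put $S_a=S(\nu_a)$. By (5.1), $S_a$ and $Q_{ab}$ are $O(1/h)$. By (6.1) and (5.1),
$$
S_b\le S_a+Q_{ab},\qquad S_a\le S(\rho)+Ch^7\quad\text{for }\rho\in\overline{\mathcal O}_a.\tag{6.2}
$$

**Lemma 6.1.** *For every partition of $\mathcal S$ into non-empty sets $\mathcal S_1,\mathcal S_2$,*
$$
\min_{a\in\mathcal S_1,\,b\in\mathcal S_2}(S_b+Q_{ba})\le\min_{a\in\mathcal S_1,\,b\in\mathcal S_2}(S_a+Q_{ab})+Ch^6 .
$$

*Proof.* Let $\alpha\lesssim1/h$ be the minimum on the right. Let $J_{12}$ be the probability that $Z_0$ lies in a ball $\mathcal O_a$ with $a\in\mathcal S_1$, and that the next visit to $\mathcal O$ is to a ball indexed by $\mathcal S_2$. Define $J_{21}$ symmetrically. The two kinds of switch alternate, so $J_{12}=J_{21}$ by stationarity.

A passage from $\mathcal O_a$ to $\mathcal O_b$ in $n$ steps contains a switch, so it has probability at most $nJ_{12}$. The LDP lower bound gives $J_{12}\ge e^{-N(\alpha+o(1))}$.

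By Lemma 5.2(1), avoiding $\mathcal O$ for $n_h-1$ steps has rate at least $h^{-6}>\alpha$. The LDP upper bound for $J_{21}$ therefore gives a path with fewer than $n_h$ steps from some $\overline{\mathcal O}_b$, $b\in\mathcal S_2$, to some $\overline{\mathcal O}_a$, $a\in\mathcal S_1$, such that $S(\rho_0)+\sum I_k\le\alpha+h^6$.

Replace its start by $\nu_b$ and append a step to $\nu_a$. By Lemma 5.1(1), (5.1) and (6.2), the total error is $O(h^6)$. ∎

**Proof of Theorem 3.1.**

**Part 1: The numbers $S_a$.** Any two stationary states are joined by a segment on which $F$ is bounded. By Proposition 2.1(3), every partition $\mathcal S_1,\mathcal S_2$ is crossed by a connection. Let $\ell$ be the least value of $F$ at the upper end of such a connection.

For the ends $a\in\mathcal S_1$ and $b\in\mathcal S_2$ of a minimising connection, Proposition 5.3(1) gives $Q_{ab}\le\ell-F_a+Ch^2$. On the other hand, Propositions 2.1(3) and 5.3(2) give $Q_{ba}\ge\ell-F_b-Ch^2$ for all $a\in\mathcal S_1$ and $b\in\mathcal S_2$. Lemma 6.1 yields
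$$
\min_{b\in\mathcal S_2}(S_b-F_b)\le\max_{a\in\mathcal S_1}(S_a-F_a)+Ch^2 .
$$
Since the partition is arbitrary, the finitely many numbers $S_a-F_a$ are within $O(h^2)$ of one another.

Forward free steps from a zero of $S$ remain in $\{S=0\}$ and reach $\mathcal O$. Thus $\min_aS_a\lesssim h^7$, and
$$
S_a=F_a-\min F+O(h^2).\tag{6.3}
$$

**Part 2: The weights.** Let $\mu_a$ be a local minimiser. If $\|\rho-\mu_a\|\le2\varepsilon$, the forward free steps from $\rho$ reach $\mathcal O_a$ by Lemma 5.2. Hence $S(\rho)\ge S_a-Ch^7$.

Also $\|\mu^N-Z_0\|\le\sqrt s\,N^{-1}\sum_i|\xi^i_0|$. The right side is independent of $Z_0$, and it exceeds $\varepsilon/2$ with probability at most $e^{-cN/h}$. The LDP now gives
$$
\limsup_N\Big|\frac1N\log P_N(a)+S_a\Big|\lesssim h^7.\tag{6.4}
$$
With (6.3), this proves statement (2).

**Part 3: Concentration.** Suppose that $S(\rho)=0$. By (6.1), $\rho$ lies on a two-sided path of zero cost within $\{S=0\}$. This path visits some $\mathcal O_a$ before $\rho$ and some $\mathcal O_b$ after it. By (6.2) and (6.3), $\mu_a$ and $\mu_b$ belong to $\mathcal M$.

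Change the ends of this portion to $\nu_a$ and $\nu_b$, at cost $O(h^7)$. Lemma 4.2 and (4.12) give
$$
h\sum_kr_k^2\lesssim h^7+|F_h(\nu_a)-F_h(\nu_b)| .
$$
The right side is $O(h^2)$, so every step is close to one equilibrium. Consecutive steps share a state, so $a=b$. The same inequality then gives $\|\rho-\nu_a\|\lesssim h^3$.

Thus, with exponentially high probability, $Z_0$ is within $h^2$ of some $\nu_a$ with $\mu_a\in\mathcal M$. Hoeffding's inequality, applied to a finite net of test functions, gives $\|\mu^N-Z_0*p_s\|\le h^2$ with exponentially high probability. Since $\nu_a*p_s=m_a=\mu_a+O(h^2)$, statement (1) follows. ∎

**Proof of Theorem 3.2.** Let $\mu_c$ be the common gate. Apply Lemma 6.1 with $\mathcal S_2=\{a\}$, and use (6.2):
$$
S_a+\min_{e\ne a}Q_{ae}\le S_c+Q_{ca}+Ch^6,\qquad S_c\le S_a+Q_{ac}.
$$
By Proposition 5.3(3),
$$
S_c-S_a=F_c-F_a+h^2\Big(\mu_c(u)-\mu_a(u)-\frac{w_a}{24}\Big)+o(h^2),
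$$
with a remainder bounded independently of $S$. Subtract the same identity for $b$, and use (6.4). ∎

## 7 An illustration: proof of Theorem 3.4

We choose a model whose equilibrium has a symmetry that the dynamics lacks. Let $d=1$, fix a small $\epsilon>0$, and put
$$
\theta(x)=x+\epsilon\sin x,\qquad U=-\log\theta',\qquad\psi=\cos\theta,\qquad W(x,y)=-J\psi(x)\psi(y).
$$
In the variables $\theta_i=\theta(x^i)$, the density of $\pi_N$ is proportional to $\exp\big(\frac J{2N}(\sum_i\cos\theta_i)^2\big)$. It is invariant under the simultaneous shift $\theta_i\mapsto\theta_i+\pi$. Hence $\int\psi(x^1)\,d\pi_N=0$.

**The landscape.** Write $m=\rho(\psi)$. Then $\Gamma(\rho)=\Gamma_m\propto\theta'e^{Jm\cos\theta}$ and, up to a constant,
$$
F(\rho)=\mathrm{KL}(\rho\,|\,\Gamma_0)-Jm^2/2 .
$$
Stationary states correspond to solutions of $m=A(Jm)$, where $A$ is the ratio of the modified Bessel functions of orders one and zero. Such a state is degenerate exactly when $JA'(Jm)=1$. The power series show that $A$ is odd, that $A(t)<t/2$ for $t>0$, and that $A(t)=t/2-t^3/16+O(t^5)$.

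For $J$ slightly above $2$ there are therefore exactly three stationary states, $\mu_0$ and $\mu_\pm$, with $m=0$ and $m=\pm m_*$. All are non-degenerate, and $m_*\to0$ as $J\downarrow2$. The state $\mu_0$ is not a local minimiser, so $\mu_\pm$ are the global minimisers. Moreover,
$$
F_+=F_-,\qquad 0<F_0-F_\pm\le Jm_*^2/2.\tag{7.1}
$$
The boundary of either basin is non-empty, closed and forward invariant, and it meets neither basin. All its orbits thus converge to $\mu_0$, which is the common gate.

**The integrals $w_\pm$.** Write $g_m$ and $L_m$ for the objects in (4.2), and put $b(m)=\Gamma_m(\psi g_m)$. The constants below are uniform for $J\in[2,3]$. The Pinsker and log-Sobolev inequalities for $\Gamma_m$ give $\|\rho-\Gamma_m\|\lesssim\sqrt{\mathcal D(\rho)}$. In particular $|\dot m|\lesssim\sqrt{\mathcal D}$ along the flow.

The second term of $\omega$ is $-3J\,\Gamma_m(\psi''q_\rho'')\,\Gamma_m(\psi'q_\rho')$. After integration by parts, each factor is $O(\|\rho-\Gamma_m\|)$. Hence
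$$
\omega(\rho)/24=\rho(L_mg_m)+O(\mathcal D(\rho)).
$$
Differentiating $\Gamma_m(g_m)=0$ gives $\Gamma_m(\partial_mg_m)=-Jb(m)$. Along a connection, therefore,
$$
\frac d{dt}\gamma(g_m)=\gamma(L_mg_m)-J\dot m\,b(m)+O(\mathcal D(\gamma)).
$$
The quantity $\gamma(g_m)$ vanishes at both ends, and $\int\mathcal D(\gamma)\,dt=O(m_*^2)$ by (7.1). We obtain
$$
\frac{w_+-w_-}{24}=J\int_{-m_*}^{m_*}b(m)\,dm+O(m_*^2)=2Jm_*\,b(0)+O(m_*^2).\tag{7.2}
$$

Let $f$ solve $L_0f=\psi$. By (4.2), $b(0)=\Gamma_0(U'''f''')/24$, which does not depend on $J$. As $\epsilon\to0$, we have $U'''=-\epsilon\sin x+O(\epsilon^2)$ and $f'''=-\sin x+O(\epsilon)$. Thus
$$
b(0)=\epsilon/48+O(\epsilon^2).
$$

Fix $\epsilon$ with $b(0)>0$. Then fix $J>2$ so close to $2$ that (7.2) is positive. By Theorem 3.2, $P_N(+)/P_N(-)\to0$ for every small $h$. By Theorem 3.1, $\mu^N$ is within $Ch^2$ of $\mu_-$ with probability tending to one. Exchangeability gives the stated bound on $\mathbb E\psi(X^1_0)$. ∎

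## Appendix A: Proof of Proposition 2.1

The drift $\nabla V_\rho$ is bounded in every $C^k$ and is Lipschitz in $\rho$. Standard parabolic theory gives a unique weak solution and a continuous semiflow on $\mathcal P$. At each positive time, the solution map is Lipschitz from $\|\cdot\|$ to every $C^k$, and its values are uniformly positive.

(1) The functional $F$ is a strict Lyapunov function and there are finitely many stationary states. So every orbit converges, and every connection converges at both ends, in every $C^k$.

Near an end $\mu_a$, non-degeneracy and the Poincaré inequality give
$$
|F(\rho)-F_a|\lesssim\|\rho-\mu_a\|_{L^2}^2\lesssim\|\rho-\Gamma(\rho)\|_{L^2}^2\lesssim\mathcal D(\rho).
$$
Away from the stationary states, $\mathcal D$ is bounded below by compactness. Since $dF/dt=-\mathcal D$, the quantity $|F-F_a|$ decays exponentially at that end. So does the integral of $\|\rho-\mu_a\|^2_{L^2}$ over unit time intervals. Smoothing then gives exponential decay in every $C^k$.

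(2) A local minimiser is strict, because stationary states are isolated. By lower semicontinuity, the infimum of $F$ on a small sphere about $\mu_a$ exceeds $F_a$. An orbit started close enough to $\mu_a$ is still inside the sphere at time one, with $F$ below this infimum. It never leaves, and it converges to $\mu_a$. The basin is open by continuity.

(3) Suppose that $\rho^n\to\rho$, that the orbit of $\rho$ converges to $\mu_e$, and that the orbits of the $\rho^n$ converge to $\mu_{e'}\ne\mu_e$. The latter orbits come arbitrarily close to $\mu_e$ and then leave a fixed small ball about it. Centring time at this exit and passing to a subsequence gives a connection from $\mu_e$ to a lower state. Repeating the argument gives a descending chain of connections from $\mu_e$ to $\mu_{e'}$.

Along a curve in $\{F\le\ell\}$, consider the limit of the orbit through the current point. By the above, its component in the graph of connections contained in $\{F\le\ell\}$ is locally constant, and hence constant. This proves the first claim.

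For the second, take $\rho^n\in\mathcal B_a$ converging to the gate $\mu_c$. The last connection of the resulting chain starts on $\partial\mathcal B_a$ at a level at most $F_c$. It therefore starts at $\mu_c$. ∎
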